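\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ps}{\mathcal{P}^{\mathrm{sta}}}
\newcommand{\Prec}{\mathcal{P}^{\mathrm{rec}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
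\newcommand{\tL}{\widetilde L}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Equilibria for Stopping under Model Ambiguity:\\ a Time-Change Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when an agent with $\alpha$-maxmin preferences has an {\it optimal equilibrium}, i.e., an equilibrium stopping policy that dominates every other one at every state. The priors are built from a compact family of uniformly elliptic diffusions in $\R^d$ with $C^1_b$ coefficients, and payoffs are bounded, continuous, and nonnegative. If the priors are time changes of one diffusion and include a fastest one, an optimal equilibrium exists for every payoff and every $\alpha$. For $0<\alpha<1$ and $d\ge2$, the time-change condition is also necessary. If it fails at a single state, a nonempty open set of payoffs has no optimal equilibrium; if it fails on a dense set of states, the payoffs that have one are nowhere dense in the uniform norm. This holds however small the ambiguity is, and whether or not the priors are rectangular. For $d=1$, the same conclusions hold when the condition fails between a most volatile and a least volatile prior. We also answer in the negative a question of Huang and Yu on the perpetual put: for $0<\alpha<1$ and a sufficiently negative lower bound on the drift, no optimal equilibrium exists.
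\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}
Consistent planning, as conceived by \cite{Strotz}, has two steps. A time-inconsistent agent first identifies the {\it equilibria}, the plans that his future selves will carry out. He then picks the best of them. In stopping problems it is the second step that yields a prediction, since stopping at once is always an equilibrium and there is often a continuum of others. This paper asks which kinds of model ambiguity allow the second step to be taken.

We work with the $\alpha$-maxmin preference of \cite{GMM04}. Given a set $\cP$ of priors and a level $\alpha\in[0,1]$ of ambiguity aversion, a stopping time $\tau$ is worth
\begin{equation}\label{objective}
\alpha\inf_{\P\in\cP}\E^\P[e^{-r\tau}g(X_\tau)]+(1-\alpha)\sup_{\P\in\cP}\E^\P[e^{-r\tau}g(X_\tau)].
\end{equation}
For $\alpha\in\{0,1\}$, this criterion is time-consistent when $\cP$ is rectangular; see \cite{ES03} and \cite{NZ15}. For $0<\alpha<1$, rectangularity does not suffice; see \cite{Schroder} and \cite{BLR20}. \cite{HY21} brought the equilibrium approach of \cite{HN18} to \eqref{objective}. To choose among equilibria, they used the criterion of \cite{HZ19}: an equilibrium is {\it optimal} if it dominates all others at all states, so that all selves agree on it.

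Under non-exponential discounting with decreasing impatience, this demanding criterion can be met in great generality. \cite{HZ19,HZ20} prove existence in discrete time and for one-dimensional diffusions. \cite{HW21} obtain optimality within a large class of equilibria in higher dimensions. \cite{BZZ21} and \cite{BWZ23} show, for Markov chains and for one-dimensional diffusions respectively, that an optimal equilibrium also satisfies finer equilibrium conditions. When discount rates are aggregated nonlinearly, \cite{DYZ23} give sufficient conditions for a put payoff, along with examples of non-existence.

Much less is known under model ambiguity. \cite{HY21} find an optimal equilibrium for a perpetual put on a geometric Brownian motion whose possible drifts are all nonnegative, and they leave negative drifts open. They also ask whether existence is a general fact, and give a counterexample. In it the payoff is unbounded and the attainable values are unbounded too; as they observe, the example works equally well without ambiguity. It thus remained unclear whether ambiguity itself obstructs existence, and if so, which kind.

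We show that the dividing line is whether the priors differ only in the {\it speed} at which the state moves. We call this {\it clock ambiguity}: all priors are time changes of one diffusion. Throughout, the priors come from a compact family of uniformly elliptic diffusions with $C^1_b$ coefficients. The unknown parameter may be constant in time, as in \cite{HY21}, or vary freely, which gives a rectangular set. Payoffs are bounded, continuous, and nonnegative. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item[(i)] {\it Existence} (Theorem~\ref{thm:exist}). Under clock ambiguity with a fastest prior, an optimal equilibrium exists for every payoff, every $\alpha$, and every dimension, and it can be chosen to grow with $\alpha$. For $\alpha=1$ and a constant parameter, one exists under any kind of ambiguity.

\item[(ii)] {\it Generic non-existence} (Theorem~\ref{thm:main}, the main result). Let $0<\alpha<1$ and $d\ge2$. If two priors differ by more than speed at one state, a nonempty open set of payoffs has no optimal equilibrium. If this happens on a dense set of states, the payoffs that have one are nowhere dense in the uniform norm. For $d=1$ the same is true, provided that the two priors are a most volatile and a least volatile one. The theorem covers $\kappa$-ignorance and uncertain correlation of any positive size. Combined with (i), it gives a necessary and sufficient condition for $d\ge2$, when the priors are rectangular or include a fastest one (Corollary~\ref{coro:iff}).

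\item[(iii)] {\it Real options} (Section~\ref{sec:put}). Let $0<\alpha<1$. In the model of \cite{HY21} with nontrivial ambiguity, every payoff has an optimal equilibrium if the drift is known to be zero, and only a nowhere dense set of payoffs does otherwise. Their theorem on the put does not extend to all negative drifts. We give an explicit condition under which the put has no optimal equilibrium, and another under which their threshold remains optimal.
\end{itemize}

The mechanism is as follows. Stopping replaces an ambiguous continuation value by a sure payoff. If the self who stops is indifferent, this lowers the best case and raises the worst case by amounts that cancel for him. They need not cancel for an earlier self, who reaches that state with one discounted probability under his best prior and with another under his worst. Under clock ambiguity with a fastest prior, the former is always the larger, so all selves favor less stopping. In the situations of (ii), we construct payoffs for which the worst prior carries more weight. One self then gains from stopping that other selves strictly oppose.

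The paper proceeds as follows. Section~\ref{sec:setup} describes the model. Section~\ref{sec:exist} proves existence, and Section~\ref{sec:non} proves non-existence. Section~\ref{sec:put} treats real options. Appendix~\ref{sec:app} constructs the supersolutions used in Section~\ref{sec:non}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Set-up}\label{sec:setup}
Let $X$ be the canonical process on $C([0,\infty);\R^d)$. Under each probability measure, stopping times refer to the usual augmentation of its filtration. We write $A:B:=\tr(AB)$ for symmetric matrices, $B(x,\eps)$ for an open ball, and $\tau_O$ for the exit time from an open set $O$. A discount rate $r>0$ is fixed, and discounted payoffs at time $\infty$ are zero.

\subsection{The Priors}
Let $\Gamma$ be a compact metric space. Each $\theta\in\Gamma$ specifies a covariance matrix $a_\theta(x)$ and a drift $b_\theta(x)$. We assume throughout that these are continuous in $\theta$ and continuously differentiable in $x$, that they and their first derivatives are bounded uniformly in $(\theta,x)$, and that $a_\theta(x)\ge\lambda_0I$ for a constant $\lambda_0>0$. Set
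\[
L_\theta f:=\tfrac12a_\theta:D^2f+b_\theta\cdot\nabla f-rf .
\]

Let $\P^x_\theta$ be the law of the diffusion with coefficients $(a_\theta,b_\theta)$ started at $x$. The {\it static} set of priors is $\Ps(x):=\{\P^x_\theta:\theta\in\Gamma\}$. The {\it rectangular} set $\Prec(x)$ consists of all laws under which $X_0=x$ and $X$ is an It\^o process with covariance $a_{\theta_t}(X_t)$ and drift $b_{\theta_t}(X_t)$, for some progressively measurable $\Gamma$-valued process $(\theta_t)$. The agent's priors are any sets $\cP(x)$ with
\begin{equation}\label{between}
\Ps(x)\subseteq\cP(x)\subseteq\Prec(x),\qquad x\in\R^d.
\end{equation}
If $O\ni x$ is bounded and open, $f\in C^2(\overline O)$, and $\tau\le\tau_O$ is a stopping time, It\^o's formula gives
\begin{equation}\label{ito}
\E^\P[e^{-r\tau}f(X_\tau)]=f(x)+\E^\P\Big[\int_0^\tau e^{-rt}L_{\theta_t}f(X_t)\,dt\Big],\qquad \P\in\cP(x).
\end{equation}

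\subsection{Optimal Equilibria}
Let $\cG$ be the set of bounded continuous $g:\R^d\to[0,\infty)$, with the uniform norm. A stopping policy is a Borel set $R\subseteq\R^d$. For $g\in\cG$, put $\rho_R:=\inf\{t>0:X_t\in R\}$ and
\begin{equation}\label{J}
J(x,R):=\alpha\inf_{\P\in\cP(x)}\E^\P[e^{-r\rho_R}g(X_{\rho_R})]+(1-\alpha)\sup_{\P\in\cP(x)}\E^\P[e^{-r\rho_R}g(X_{\rho_R})].
\end{equation}

\begin{definition}\label{def:E}
A policy $R$ is an equilibrium if $J(\cdot,R)\ge g$ on $R^c$ and $J(\cdot,R)\le g$ on $R$. An equilibrium $\hat R$ is optimal if $g\vee J(\cdot,\hat R)\ge g\vee J(\cdot,R)$ on $\R^d$ for every equilibrium $R$. We denote by $\cN$ the set of $g\in\cG$ for which no optimal equilibrium exists.
\end{definition}

These are the notions of \cite{HY21}, with their fixed-point equation written as two inequalities. Such equilibria are also called {\it mild}.\footnote{\cite{HY21} admit universally measurable policies in order to iterate a best-response operator. We do not iterate, so we need neither the measurability of $x\mapsto J(x,R)$ nor their projection theorem.} We will repeatedly use the following consequence of the definition. If $\hat R$ is optimal and $R$ is an equilibrium, then
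\begin{equation}\label{avoid}
J(x,R)>g(x)\quad\hbox{implies}\quad x\notin\hat R .
\end{equation}

\subsection{Clock Ambiguity}
We measure the {\it speed} of $\theta$ by $s_\theta:=\tr a_\theta$, and set $\beta_\theta:=b_\theta/s_\theta$ and $k_\theta:=r/s_\theta$.

\begin{definition}\label{def:clock}
Two parameters agree up to speed at $x$ if they give the same value of $(a_\theta/s_\theta,\beta_\theta)(x)$. There is clock ambiguity if all parameters agree up to speed at all states. A parameter $\theta^*$ is fastest if $s_{\theta^*}\ge s_\theta$ on $\R^d$ for all $\theta\in\Gamma$.
\end{definition}

\begin{definition}\label{def:A}
The conflict set $\A\subseteq\R^d$ is defined as follows.
\begin{itemize}
\item[(i)] For $d\ge2$, $x\in\A$ if some two parameters do not agree up to speed at $x$.
\item[(ii)] For $d=1$, $x\in\A$ if some maximizer and some minimizer of $\theta\mapsto a_\theta(x)$ do not agree up to speed at $x$.
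\end{itemize}
\end{definition}

For $d\ge2$, clock ambiguity means exactly that $\A=\emptyset$. For $d=1$ and a known volatility, every parameter is both a maximizer and a minimizer, so $\A$ is the set where the drift is ambiguous.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Existence of Optimal Equilibria}\label{sec:exist}
In this section we fix $g\in\cG$ and assume one of the following conditions.
\begin{itemize}
\item[(E1)] There is clock ambiguity, and either $\cP=\Prec$, or $\cP=\Ps$ and a fastest parameter exists.
\item[(E2)] $\alpha=1$ and $\cP=\Ps$.
\end{itemize}

\subsection{Reduction to Weighted Discounting}
We first write $J$ as an infimum of linear criteria. Each of them is a state-dependent version of the weighted discounting studied by \cite{EWZ20}.

\begin{lemma}\label{lem:reduce}
There is a family, indexed by $i$, of uniformly elliptic diffusions $(\Q^x_i)_{x\in\R^d}$ with $C^1_b$ coefficients, and there are bounded continuous rates $k^i\ge k^*$ with $\inf k^*>0$, such that $J=\inf_iW_i$, where
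\[
W_i(x,R):=\E^x_i[Y^i_{\rho_R}],\qquad Y^i_t:=M^i_t\,g(X_t),\qquad M^i_t:=\alpha e^{-\int_0^tk^i(X_s)ds}+(1-\alpha)e^{-\int_0^tk^*(X_s)ds},
\]
and $\E^x_i$ denotes expectation under $\Q^x_i$.
\end{lemma}

\begin{proof}
Under (E2), take $\Q^x_\theta=\P^x_\theta$ and $k^\theta=k^*=r$ for $\theta\in\Gamma$.

Under (E1), let every $\Q^x_i$ be the law $\Q^x$ of the diffusion with the common coefficients $(a_\theta/s_\theta,\beta_\theta)$, and let $k^*:=\min_\theta k_\theta$. Given $\P\in\Prec(x)$, run $X$ with the inverse of the clock $\int_0^\cdot s_{\theta_t}(X_t)dt$. The new process has law $\Q^x$, hits $R$ at the same point as $X$, and is discounted at the rate $k_\theta$ of the current parameter. Since $g\ge0$,
\[
\E^{\Q^x}\big[e^{-\int_0^{\rho_R}\bar k(X_s)ds}g(X_{\rho_R})\big]\le\E^\P[e^{-r\rho_R}g(X_{\rho_R})]\le\E^{\Q^x}\big[e^{-\int_0^{\rho_R}k^*(X_s)ds}g(X_{\rho_R})\big],
\]
where $\bar k:=\max_\theta k_\theta$. If $\cP=\Prec$, both bounds are attained by Borel feedback choices of $\theta$, and a single index with $k^i=\bar k$ suffices. If $\cP=\Ps$, the fastest parameter attains the upper bound, and we take $k^\theta=k_\theta$ for $\theta\in\Gamma$.
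\end{proof}

For a stopping time $\sigma$, write $\sigma^R:=\inf\{t>\sigma:X_t\in R\}$. The next inequality plays the role of decreasing impatience.

\begin{lemma}\label{lem:DI}
For all $i$, $x$, $\sigma$, and Borel $R$, we have $\E^x_i[Y^i_{\sigma^R}]\ge\E^x_i[M^i_\sigma W_i(X_\sigma,R)]$.
\end{lemma}

\begin{proof}
Let $e_1\le e_2$ be the two exponentials in $M^i_\sigma$. Let $j_1\le j_2$ be the expected payoffs of $\rho_R$ from the state $X_\sigma$, discounted at the rates $k^i$ and $k^*$ respectively. By the strong Markov property, the left side is the expectation of $\alpha e_1j_1+(1-\alpha)e_2j_2$. This quantity exceeds $M^i_\sigma W_i(X_\sigma,R)$ by $\alpha(1-\alpha)(e_2-e_1)(j_2-j_1)\ge0$.
\end{proof}

\subsection{Construction of an Optimal Equilibrium}
A point $x$ is {\it regular} for $R$ if $\rho_R=0$ a.s.\ from $x$. Let $R^\reg$ be the set of such points. We use the following classical facts on a uniformly elliptic diffusion with $C^1_b$ coefficients and a Borel set $R$. They hold for every starting point.
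\begin{itemize}
\item[(P1)] The diffusion has transition densities. The set $R^\reg$ is Borel and is the same as for Brownian motion. The set $R\setminus R^\reg$ is polar, hence Lebesgue-null. Moreover $\rho_R=\rho_{R^\reg}$ a.s., so that $(R^\reg)^\reg=R^\reg$.
\item[(P2)] If $R=R^\reg$, then $\{t\ge0:X_t\in R\}$ is a.s.\ closed.
\end{itemize}
By Girsanov's theorem, it is enough to know these for the symmetric diffusion generated by $\frac12\operatorname{div}(a\nabla)$. See \cite{LSW63} and \cite{HH69} for the comparison with Brownian motion, and \citet[Chapters II and VI]{BG68} and \citet[Chapter 4]{FOT11} for the remaining statements. If $R=R^\reg$, the strong Markov property also gives
\begin{equation}\label{entry}
\sigma^R=\inf\{t\ge\sigma:X_t\in R\}\quad\hbox{a.s.}
\end{equation}

Define
\[
\cM:=\{R\ \hbox{Borel}: R=R^\reg\ \hbox{and}\ J(\cdot,R)\ge g\ \hbox{on}\ \R^d\}.
\]
By Lemmas~\ref{lem:reduce} and \ref{lem:DI},
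\begin{equation}\label{wait}
\E^x_i[Y^i_{\sigma^R}]\ge\E^x_i[Y^i_\sigma],\qquad R\in\cM.
\end{equation}
The proof of the next lemma adapts the alternating hitting times of \cite{HZ19,HZ20}. The use of regular points in this context is due to \cite{HW21}.

\begin{lemma}\label{lem:M}
\begin{itemize}
\item[(i)] If $R$ is Borel and $J(\cdot,R)\ge g$ on $R^c$, then $R^\reg\in\cM$.
\item[(ii)] If $R\in\cM$ and $S\supseteq R$ is Borel, then $J(\cdot,R)\ge J(\cdot,S)$.
\item[(iii)] If $R_1,R_2,\ldots\in\cM$, then $(\bigcap_nR_n)^\reg\in\cM$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $i$. Since $W_i(\cdot,R)=g$ on $R^\reg$, (P1) shows that $W_i(\cdot,R)\ge g$ Lebesgue-a.e. Lemma~\ref{lem:DI} with $\sigma=t>0$ then gives $\E^x_i[Y^i_{t^R}]\ge\E^x_i[Y^i_t]$ for every $x$. As $t\downarrow0$ we have $t^R\downarrow\rho_R$, and $Y^i$ is bounded and continuous on $[0,\infty]$. Hence $W_i(x,R^\reg)=W_i(x,R)\ge g(x)$.

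(ii) Take $\sigma=\rho_S\le\rho_R$. By (P2) and \eqref{entry}, $\sigma^R=\rho_R$ a.s. Now apply \eqref{wait}.

(iii) Let $S:=\bigcap_nR_n$ and $x\notin S$. Choose a sequence $(S_j)_{j\ge1}$ of sets from $\{R_n\}$ in which each $R_n$ occurs infinitely often. Put $\sigma_0:=0$ and $\sigma_j:=\sigma_{j-1}^{S_j}$. By \eqref{wait}, $\E^x_i[Y^i_{\sigma_j}]\ge g(x)$ for all $j$. By \eqref{entry}, $\sigma_j$ increases to a limit $\sigma_\infty\le\rho_S$. On $\{\sigma_\infty<\infty\}$, (P2) gives $X_{\sigma_\infty}\in R_n$ for every $n$. As $x\notin S$, it follows that $\sigma_\infty>0$, and therefore $\sigma_\infty=\rho_S$. Thus $W_i(x,S)\ge g(x)$ for all $i$, and (i) applies.
\end{proof}

\begin{theorem}\label{thm:exist}
Assume (E1) or (E2). For every $g\in\cG$, the collection $\cM$ has a smallest element $\hat R$, and $\hat R$ is an optimal equilibrium. Under (E1), $\hat R$ is nondecreasing in $\alpha\in[0,1]$.
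\end{theorem}

\begin{proof}
Let $e_R(x)$ be the expectation of $e^{-\rho_R}$ for Brownian motion started at $x$. This function is $1$-excessive, and $R^\reg=\{e_R=1\}$. The functional $c(R):=\int e_R(x)e^{-|x|}dx$ is nondecreasing in $R$. Since $\R^d\in\cM$, Lemma~\ref{lem:M} (iii), applied to a minimizing sequence, yields a minimizer $\hat R$ of $c$ over $\cM$.

Let $R\in\cM$ and $S:=(\hat R\cap R)^\reg$. Then $S\in\cM$ and $S\subseteq\hat R\cap R$. Hence $e_S\le e_{\hat R}$ and $c(S)=c(\hat R)$, so $e_S=e_{\hat R}$ a.e. Excessive functions that agree a.e.\ agree everywhere. Therefore $\hat R=S\subseteq R$.

We have $J(\cdot,\hat R)\ge g$, with equality on $\hat R=\hat R^\reg$, so $\hat R$ is an equilibrium. If $R$ is any equilibrium, then $R^\reg\in\cM$ by Lemma~\ref{lem:M} (i). Lemma~\ref{lem:M} (ii) gives $J(\cdot,\hat R)\ge J(\cdot,R^\reg)=J(\cdot,R)$. Finally, $J$ is nonincreasing in $\alpha$. Thus $\cM$ shrinks as $\alpha$ increases, and its smallest element grows.
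\end{proof}

\begin{remark}
\cite{HY21} found for the put that a more ambiguity-averse agent stops earlier. Under (E1), Theorem~\ref{thm:exist} gives this for all payoffs in $\cG$ and all dimensions.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Generic Non-Existence of Optimal Equilibria}\label{sec:non}
In this section $0<\alpha<1$, and $\cP$ is any family satisfying \eqref{between}. We will compare two equilibria with nested continuation regions. The larger region forces an optimal equilibrium to continue, while the smaller one is strictly better for one self.

\subsection{A Local Obstruction}
Let $\cS$ be the set of bounded $F\in C^\infty(\R^d)$ with $F\ge1$ and $L_\theta F\le0$ for all $\theta$. For $F\in\cS$, the process $e^{-rt}F(X_t)$ is a supermartingale under every prior.

\begin{definition}\label{def:pair}
Let $O$ be an open ellipsoid and $\delta,T>0$. Functions $u,v\in C^2(\overline O)$ form a $(\delta,T)$-extremal pair on $O$ if $u=v$ on $\partial O$ and the following hold.
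\begin{itemize}
\item[(i)] There is $\varphi\in C^2(\overline O)$ with $0\le\varphi\le T$, $\varphi=0$ on $\partial O$, and $L_\theta\varphi\le-1$ for all $\theta$.
\item[(ii)] $L_\theta u\ge-\delta$ on $O$ for all $\theta$, and $L_{\theta_+}v\ge-\delta$ on $O$ for some $\theta_+\in\Gamma$.
\item[(iii)] $L_\theta v\le\delta$ on $O$ for all $\theta$, and $L_{\theta_-}u\le\delta$ on $O$ for some $\theta_-\in\Gamma$.
\end{itemize}
We then write $w:=\alpha u+(1-\alpha)v$ and $\psi:=\max\{u-\delta\varphi,\ w-2\delta T\}$.
\end{definition}

Note that $\psi=u=v$ on $\partial O$. By \eqref{ito} and (i), $\E^\P[\int_0^{\tau_O}e^{-rt}dt]\le T$. Hence, for $x\in O$ and $\tau\le\tau_O$,
\begin{equation}\label{approx}
\Big|\inf_{\P\in\cP(x)}\E^\P[e^{-r\tau}u(X_\tau)]-u(x)\Big|\le\delta T,\qquad
\Big|\sup_{\P\in\cP(x)}\E^\P[e^{-r\tau}v(X_\tau)]-v(x)\Big|\le\delta T .
\end{equation}
The next lemma produces exact equilibria for a whole neighborhood of payoffs.

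\begin{lemma}\label{lem:stable}
Let $(u,v)$ be a $(\delta,T)$-extremal pair on $O$, and let $c\ge0$. Suppose that $g\in\cG$ satisfies $g=\psi-c$ on $\partial O$ and $g<\psi-c$ in $O$. Then, for all small $\gamma>0$, every payoff $\tilde g\in\cG$ with $\|\tilde g-g\|_\infty<\gamma$ has an equilibrium $R$ with $J(\cdot,R)\ge\psi-c-\gamma$ on $O$.
\end{lemma}

\begin{proof}
Let $R$ be the complement of the compact set $\{x\in\overline O:\tilde g\le\psi-c-\gamma\}$. Then $R$ is open and contains $O^c$. Start from $x\in O$. We have $\rho_R\le\tau_O$, and at the point $X_{\rho_R}$,
\begin{equation}\label{at exit}
\tilde g\ge\psi-c-\gamma .
\end{equation}
Since $\psi\ge u-\delta\varphi$ and $L_\theta(u-\delta\varphi)\ge0$ for all $\theta$, \eqref{ito} gives $J(x,R)\ge(u-\delta\varphi)(x)-c-\gamma$.

By \eqref{at exit}, $X_{\rho_R}$ lies in $\{y\in\overline O:\psi-c-g\le2\gamma\}$. These compact sets decrease to $\partial O$ as $\gamma\downarrow0$. So for small $\gamma$, independent of $\tilde g$ and $x$, we have $\psi\ge\max\{u,v\}-\delta T$ on them. Then \eqref{at exit} and \eqref{approx} give $J(x,R)\ge w(x)-2\delta T-c-\gamma$.

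The two bounds show that $J(\cdot,R)\ge\psi-c-\gamma$ on $O$. In particular, $J(\cdot,R)\ge\tilde g$ on $R^c$. On the open set $R$ we have $J(\cdot,R)=\tilde g$. Thus $R$ is an equilibrium.
\end{proof}

\begin{definition}\label{def:critical}
Let $\eta>0$. A state $x_0$ is $\eta$-critical if, for all small $\eps>0$, there exist $F\in\cS$, numbers $\delta,T>0$, an open ellipsoid $D'$ whose closure lies in $D:=B(x_0,\eps)$, a point $x_1\in D'$, and $(\delta,T)$-extremal pairs $(u,v)$ on $D$ and $(u',v')$ on $D'$, such that
\begin{equation}\label{gap}
u=F\ \hbox{on}\ \partial D,\qquad u'=w\ \hbox{on}\ \partial D',\qquad w'(x_1)-w(x_1)>6\delta T .
\end{equation}
We further require that, as $\eps\downarrow0$, $\delta T\to0$ and the functions $u,v,u',v'$, and $F|_{B(x_0,2\eps)}$ tend uniformly to $1+\eta$.
\end{definition}

Here primes mark the objects attached to $D'$; they do not denote derivatives.

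\begin{proposition}\label{prop:obstruction}
Let $x_0$ be $\eta$-critical, and let $g_0\in\cG$ satisfy $g_0\le1$ and $g_0(x_0)>1-\eta$. Then $\cN$ has an interior point $g$ such that $\|g-g_0\|_\infty\le3\eta$ and $g-g_0$ has compact support.
\end{proposition}

\begin{proof}
{\it Step 1: the payoff.} Comparing with the supersolution $F$, we get $u-\delta\varphi\le F$ from \eqref{ito} and $w\le F+\delta T$ from \eqref{approx}. So $\psi\le F$ on $\overline D$. Put $\psi_1:=\psi'-3\delta T$. On $\partial D'$ we have $\psi_1=w-3\delta T<\psi$. By Tietze's theorem, there is a continuous $h$ on $\overline D\setminus D'$ that equals $\psi-\psi_1$ on $\partial D'$, vanishes on $\partial D$, and satisfies $0<h\le\max_{\partial D'}(\psi-\psi_1)$ elsewhere. Take a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $\overline D$ and supported in $B(x_0,2\eps)$. Define
\[
g:=\begin{cases}
\min\{\psi,\psi_1\}-\operatorname{dist}(\cdot,\partial D')&\hbox{on}\ D',\\
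\psi-h&\hbox{on}\ D\setminus D',\\
\chi F+(1-\chi)g_0&\hbox{on}\ D^c.
\end{cases}
\]
This function is continuous. On $D$ it tends uniformly to $1+\eta$ as $\eps\downarrow0$. Fix $\eps$ so small that $g\in\cG$ and $\|g-g_0\|_\infty\le3\eta$. By construction,
\[
g\le F\ \hbox{on}\ \R^d,\qquad g=\psi\ \hbox{on}\ \partial D,\quad g<\psi\ \hbox{in}\ D,\qquad g=\psi_1\ \hbox{on}\ \partial D',\quad g<\psi_1\ \hbox{in}\ D'.
\]

{\it Step 2: nearby payoffs.} Let $\gamma>0$ be small. Suppose that some $\tilde g\in\cG$ with $\|\tilde g-g\|_\infty<\gamma$ has an optimal equilibrium $\hat R$. Lemma~\ref{lem:stable} on $D$, with $c=0$, and \eqref{avoid} show that $\hat R$ does not meet the open set
\[
D_\gamma:=\{x\in D:\psi-g>2\gamma\}.
\]
For small $\gamma$ this set contains $x_1$. Start from $x_1$, and let $\tau:=\tau_{D_\gamma}\le\rho_{\hat R}$. Since $\tilde g\le F+\gamma$ and $F\in\cS$,
\[
\E^\P[e^{-r\rho_{\hat R}}\tilde g(X_{\rho_{\hat R}})]\le\gamma+\E^\P[e^{-r\tau}F(X_\tau)],\qquad\P\in\cP(x_1).
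\]
The point $X_\tau$ lies in $\overline D\setminus D_\gamma$. These compact sets decrease to $\partial D$, where $F=u=v$. By \eqref{approx},
\begin{equation}\label{upper}
J(x_1,\hat R)\le w(x_1)+\delta T+o(1)\qquad\hbox{as}\ \gamma\downarrow0,
\end{equation}
uniformly in $\tilde g$ and $\hat R$. On the other hand, apply Lemma~\ref{lem:stable} on $D'$ with $c=3\delta T$. As $\hat R$ is optimal and $x_1\notin\hat R$,
\begin{equation}\label{lower}
J(x_1,\hat R)\ge\psi_1(x_1)-\gamma\ge w'(x_1)-5\delta T-\gamma .
\end{equation}
For small $\gamma$, \eqref{upper} and \eqref{lower} contradict \eqref{gap}.
\end{proof}

It remains to find critical states. In the next two subsections, $O(\cdot)$ and $o(\cdot)$ refer to $\eps\downarrow0$, uniformly in the state and in $\theta$. Each ellipsoid below has a fixed shape and a diameter of order $\eps$. A constant multiple of its defining quadratic polynomial therefore satisfies Definition~\ref{def:pair} (i), with $T=O(\eps^2)$.

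\subsection{Ambiguity about the Covariance}
The difficulty is that the best and worst priors for $D$ may differ from those for $D'$. We choose the shape of $D'$ so that the ranking of all priors is the same on both sets.

\begin{proposition}\label{prop:cov}
If $\theta\mapsto a_\theta(x_0)/s_\theta(x_0)$ is not constant, then $x_0$ is $\eta$-critical for every $\eta>0$.
\end{proposition}

\begin{proof}
Take $x_0=0$. Choose a symmetric matrix $Q$ for which $c_\theta:=a_\theta(0):Q/s_\theta(0)$ is not constant. Let $c_-$ and $c_+$ be its minimum and maximum, attained at $\theta_-$ and $\theta_+$. After adding a multiple of $I$ to $Q$, we have
\begin{equation}\label{centered}
\alpha c_-+(1-\alpha)c_+=0,\qquad c_-<0<c_+ .
\end{equation}
Fix $t>0$ with $t\|Q\|\le1/2$ in the operator norm. Put $q(x):=x\cdot Qx$ and
\[
\phi:=\eps^2-|x|^2,\qquad\phi':=\eps^2/4-|x|^2+tq(x),\qquad D':=\{\phi'>0\}\subseteq B(0,\eps/\sqrt2).
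\]
Let $c'_\theta:=c_\theta/(1-tc_\theta)$. As $|tc_\theta|\le1/2$, this is an increasing function of $c_\theta$. Its extreme values $c'_\pm$ are therefore attained at $\theta_\pm$ as well. With $w:=1+\eta+\eps^{-1/2}q$, define
\[
u:=w+\eps^{-1/2}c_-\phi,\quad v:=w+\eps^{-1/2}c_+\phi,\quad u':=w+\eps^{-1/2}c'_-\phi',\quad v':=w+\eps^{-1/2}c'_+\phi' .
\]
By \eqref{centered}, $w=\alpha u+(1-\alpha)v$. Direct calculation on $D$ gives
\[
L_\theta u=\eps^{-1/2}s_\theta(0)(c_\theta-c_-)+O(1),\qquad L_\theta u'=\eps^{-1/2}s_\theta(0)(1-tc_\theta)(c'_\theta-c'_-)+O(1).
\]
The same formulas hold for $v$ and $v'$ with $c_+$ and $c'_+$. So both pairs are extremal, with $\delta=O(1)$ and $\delta T=O(\eps^2)$. Since $c'_\pm>c_\pm$, \eqref{centered} shows that
\[
w'(0)-w(0)=\tfrac14\big(\alpha c'_-+(1-\alpha)c'_+\big)\,\eps^{3/2}
\]
is a positive multiple of $\eps^{3/2}$. It exceeds $6\delta T$ for small $\eps$, and we take $x_1=0$.

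It remains to construct $F$. Let $n(x):=(\eps^2+|x|^2)^{1/2}$, so that $|\nabla n|\le1$ and $D^2n\ge\eps^2n^{-3}I$. Put $\zeta:=\exp(-\kappa(n-\sqrt2\eps))$. For a small $\kappa>0$, independent of $\eps$,
\[
L_\theta\zeta\le\zeta\Big(-\frac\kappa2a_\theta:D^2n+C(\kappa+\kappa^2)-r\Big)\le-\frac{c}{\eps}1_{B(0,2\eps)},
\]
with constants $C,c>0$. Take $\chi\in C_c^\infty(B(0,2))$ equal to $1$ on $\overline{B(0,1)}$, and set
\[
F(x):=1+\eta\zeta(x)+\eps^{-1/2}\chi(x/\eps)q(x).
\]
The last term is supported in $B(0,2\eps)$. It is $O(\eps^{3/2})$, and its image under $L_\theta$ is $O(\eps^{-1/2})$. Hence $F\in\cS$ for small $\eps$. Moreover, $F=w=u$ on $\partial D$, and the convergence requirements in Definition~\ref{def:critical} hold.
\end{proof}

\subsection{Ambiguity about the Drift}
Throughout this subsection, $U$ is an open ball on which $a:=a_\theta/s_\theta$ does not depend on $\theta$. This is automatic if $d=1$. On $U$ we use the operators
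\[
\tL_\theta f:=L_\theta f/s_\theta=\tfrac12a:D^2f+\beta_\theta\cdot\nabla f-k_\theta f,\qquad\hbox{where}\ \tr a=1.
\]
Define
\[
H_\theta(x,p):=\beta_\theta(x)\cdot p-k_\theta(x),\qquad H^+:=\max_\theta H_\theta,\qquad H^-:=\min_\theta H_\theta,\qquad\omega:=H^+-H^- .
\]
These functions are locally Lipschitz. For $f>0$,
\begin{equation}\label{difference}
(\tL_\theta-\tL_{\theta'})f=f\cdot(H_\theta-H_{\theta'})(x,\nabla f/f).
\end{equation}

We first record which slopes a supersolution can have. The lemma is proved in Appendix~\ref{sec:app}. It is the reason for treating $d=1$ separately in Definition~\ref{def:A}.

\begin{lemma}\label{lem:slopes}
For each $\eta>0$ there is an open convex set $P\ni0$, with $P=\R^d$ if $d\ge2$, that has the following property. For every $(x_0,p)\in U\times P$, some $F\in\cS$ satisfies $F(x_0)=1+\eta$ and $\nabla F(x_0)=(1+\eta)p$.
\end{lemma}

\begin{lemma}\label{lem:point}
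If $U\cap\A\neq\emptyset$, there is a point of $U\times P$ at which $H^+$ and $H^-$ are differentiable, $\omega>0$, and $\nabla_p\omega\neq0$.
\end{lemma}

\begin{proof}
Suppose not. By Rademacher's theorem, $\nabla_p(\omega^2)=0$ a.e.\ on $U\times P$. Since $\omega^2$ is locally Lipschitz and $P$ is convex, $\omega(x,p)=\omega(x,0)$ on all of $U\times P$. Take $x\in U\cap\A$. For all $\theta,\theta'\in\Gamma$ and $p\in P$,
\[
(\beta_\theta-\beta_{\theta'})(x)\cdot p+(k_{\theta'}-k_\theta)(x)\le\omega(x,0).
\]
If $d\ge2$, then $P=\R^d$, so $\beta_\theta(x)=\beta_{\theta'}(x)$ for all $\theta,\theta'$. If $d=1$, let $\theta$ be any maximizer and $\theta'$ any minimizer of the variance at $x$. Then $(k_{\theta'}-k_\theta)(x)=\omega(x,0)$, and again $\beta_\theta(x)=\beta_{\theta'}(x)$. Either conclusion contradicts $x\in\A$.
\end{proof}

In the next proof, the gain in \eqref{gap} is only of order $\eps^3$. The differentiability in Lemma~\ref{lem:point} ensures that changing the best or worst prior has a smaller effect.

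\begin{proposition}\label{prop:drift}
If $U\cap\A\neq\emptyset$, then $U$ contains an $\eta$-critical state for every $\eta>0$.
\end{proposition}

\begin{proof}
Take $(x_0,p_0)$ from Lemma~\ref{lem:point} and the corresponding $F$ from Lemma~\ref{lem:slopes}. Translate so that $x_0=0$. Let $\theta_\pm$ attain $H^\pm(0,p_0)$, and write $\tL_\pm$ and $\beta_\pm$ for $\tL_{\theta_\pm}$ and $\beta_{\theta_\pm}(0)$. The function $H^\pm-H_{\theta_\pm}$ has constant sign, vanishes at $(0,p_0)$, and is differentiable there. Hence
\begin{equation}\label{envelope}
(H^\pm-H_{\theta_\pm})(x,p)=o(|x|+|p-p_0|)\qquad\hbox{as}\ (x,p)\to(0,p_0).
\end{equation}
In particular, $\xi:=\beta_+-\beta_-=\nabla_p\omega(0,p_0)\neq0$.

{\it Step 1: a polynomial corrector.} Let $B=B(z,\varrho)\subseteq D$ and $\phi_B:=\varrho^2-|x-z|^2$. Let $\ell(x)=l_0+l_1\cdot(x-z)$ with $l_0,l_1=O(1)$. Since $\tr a=1$, on $B$ we have
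\begin{equation}\label{cubic}
\tL_\pm(\phi_B\ell)=-l_0-\big[(I+2a(0))l_1+2l_0\beta_\pm\big]\cdot(x-z)+O(\eps^2).
\end{equation}
Suppose that $f$, which may depend on $\eps$, is bounded in $C^4(\overline D)$. Define $f^{B,\pm}:=f+\phi_B\ell$ with
\[
l_0:=\tL_\pm f(z),\qquad l_1:=(I+2a(0))^{-1}\big(\nabla\tL_\pm f(z)-2l_0\beta_\pm\big).
\]
The gradient of $\tL_\pm f$ is bounded and has a modulus of continuity independent of $\eps$. Taylor's formula and \eqref{cubic} therefore give
\begin{equation}\label{corrector}
\tL_\pm f^{B,\pm}=o(\eps)\ \hbox{on}\ B,\qquad f^{B,\pm}=f\ \hbox{on}\ \partial B,\qquad f^{B,\pm}(z)=f(z)+\varrho^2\tL_\pm f(z).
\end{equation}
Moreover, $f^{B,\pm}$ is bounded in $C^4$, and it differs from $f$ by $O(\eps)$ in $C^1(\overline B)$.

{\it Step 2: the extremal pairs.} Let $x_1:=\eps\xi/(2|\xi|)$ and $D':=B(x_1,\eps/4)$. Put
\[
u:=F^{D,-},\qquad v:=F^{D,+},\qquad w:=\alpha u+(1-\alpha)v,\qquad u':=w^{D',-},\qquad v':=w^{D',+}.
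\]
Each $f\in\{u,v,u',v'\}$ satisfies $f=1+\eta+O(\eps)$ and $\nabla f/f=p_0+O(\eps)$. By \eqref{difference}, \eqref{envelope}, and \eqref{corrector}, for all $\theta$,
\[
\tL_\theta u\ge\tL_-u+u\cdot(H^--H_{\theta_-})(x,\nabla u/u)=o(\eps).
\]
The same bound holds for $u'$. Likewise, $\tL_\theta v\le o(\eps)$ and $\tL_\theta v'\le o(\eps)$ for all $\theta$. As $s_\theta$ is bounded, these bounds and \eqref{corrector} show that both pairs are extremal, with $0<\delta=o(\eps)$ and $\delta T=o(\eps^3)$.

{\it Step 3: the gain.} Write $w=u+(1-\alpha)(v-u)=v-\alpha(v-u)$. By \eqref{corrector},
\begin{align*}
w'(x_1)-w(x_1)&=\frac{\eps^2}{16}\big[\alpha\tL_-w+(1-\alpha)\tL_+w\big](x_1)\\
&=\frac{\eps^2}{16}\,\alpha(1-\alpha)\,(\tL_--\tL_+)(v-u)(x_1)+o(\eps^3).
\end{align*}
Now $v-u$ is $\phi_D$ times an affine function independent of $\eps$. By \eqref{difference}, the value of this affine function at $0$ is $\omega_0:=(1+\eta)\,\omega(0,p_0)>0$. So $v-u=O(\eps^2)$ and $\nabla(v-u)(x_1)=-2\omega_0x_1+O(\eps^2)$. The operator $\tL_--\tL_+$ is of first order, with drift $-\xi+O(\eps)$ on $D$. We conclude that
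\[
w'(x_1)-w(x_1)=\frac{\alpha(1-\alpha)\,\omega_0|\xi|}{16}\,\eps^3+o(\eps^3).
\]
This exceeds $6\delta T$ for small $\eps$.
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $d\ge1$, let $\cP$ satisfy \eqref{between}, and let $\A$ be the conflict set of Definition~\ref{def:A}.
\begin{itemize}
\item[(i)] If $\A\neq\emptyset$, there is a nonempty open set of payoffs in $\cG$ with no optimal equilibrium. It contains smooth payoffs with compact support.
\item[(ii)] If $\A$ is dense in $\R^d$, the payoffs that have an optimal equilibrium are nowhere dense in $\cG$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $g_0\in\cG$ satisfy $\sup_\A g_0=\sup_{\R^d}g_0=1$, and let $\eta>0$. Choose an open ball $U$ that meets $\A$ and on which $g_0>1-\eta$. If $a_\theta/s_\theta$ depends on $\theta$ at some point of $U$, that point is $\eta$-critical by Proposition~\ref{prop:cov}. Otherwise, $U$ contains an $\eta$-critical state by Proposition~\ref{prop:drift}. In both cases, Proposition~\ref{prop:obstruction} gives an interior point $g$ of $\cN$ with $\|g-g_0\|_\infty\le3\eta$.

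For (i), take $g_0$ with compact support and with its maximum at a point of $\A$. Then $g$ has compact support, and its mollifications converge to it uniformly. For (ii), every nonzero $g_0\in\cG$ is of the above form after multiplication by a positive constant, and $\cN$ is invariant under such multiplication. So the interior of $\cN$ is dense in $\cG$.
\end{proof}

\begin{corollary}\label{coro:iff}
Let $0<\alpha<1$ and $d\ge2$. Suppose that $\cP=\Prec$, or that $\cP=\Ps$ and a fastest parameter exists. Then every $g\in\cG$ has an optimal equilibrium if and only if there is clock ambiguity.

If the coefficients do not depend on $x$, a fastest parameter always exists. For $\cP\in\{\Ps,\Prec\}$, the payoffs with an optimal equilibrium then form either all of $\cG$ or a nowhere dense set, according to whether or not the pairs $(a_\theta,b_\theta)$ are all proportional.
\end{corollary}

\begin{proof}
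Combine Theorems~\ref{thm:exist} and \ref{thm:main}. For constant coefficients, $\A$ is either empty or $\R^d$, and $s_\theta$ attains its maximum on $\Gamma$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} (ii) applies in every dimension to the $\kappa$-ignorance of \cite{CE02}, for every $\kappa>0$. It applies to a nondegenerate $G$-Brownian motion (see \cite{Peng19}) whenever two admissible covariance matrices are not proportional. This happens, for instance, if a correlation is uncertain, or if one of two volatilities is uncertain and the other is known. These models are rectangular, so the failure cannot be attributed to a lack of rectangularity.
\end{remark}

\begin{remark}\label{rem:scope}
Genericity refers to the uniform norm, and the conflicts we construct occur on small scales. Particular payoffs, such as the put in Section~\ref{sec:put}, may still have an optimal equilibrium. For static priors, Theorems~\ref{thm:exist} and \ref{thm:main} leave three situations undecided: clock ambiguity without a fastest parameter and $\alpha<1$; other kinds of ambiguity with $\alpha=0$; and $d=1$, $0<\alpha<1$, $\A=\emptyset$ without clock ambiguity. The last situation is also undecided for rectangular priors.
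\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Application to Real Options Valuation}\label{sec:put}
We now take the model of \citet[Section 4]{HY21}. The state is a geometric Brownian motion on $(0,\infty)$ with parameter
\[
\theta=(b,\sigma)\in\Gamma:=[\underline b,\overline b]\times[\underline\sigma,\overline\sigma],\qquad\underline\sigma>0,
\]
so that $L_\theta f=\frac12\sigma^2x^2f_{xx}+bxf_x-rf$. Its logarithm has the constant coefficients $(\sigma^2,b-\sigma^2/2)$ and fits Section~\ref{sec:setup}. Throughout this section, $0<\alpha<1$.

\begin{corollary}\label{coro:GBM}
Suppose that $\Gamma$ is not a singleton and $\cP\in\{\Ps,\Prec\}$. If $\underline b=\overline b=0$, every bounded continuous nonnegative payoff has an optimal equilibrium. Otherwise, the payoffs that have one are nowhere dense among such payoffs.
\end{corollary}

\begin{proof}
Two parameters agree up to speed exactly when they have the same $b/\sigma^2$. If $\underline b=\overline b=0$, (E1) holds. Otherwise, $b/\overline\sigma^2\neq b'/\underline\sigma^2$ for some $b,b'\in[\underline b,\overline b]$, so $\A$ is the whole state space.
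\end{proof}

From now on, $\cP=\Ps$ and $g(x)=(K-x)^+$ with $K>0$. Let $m_\theta$ be the positive root of
\begin{equation}\label{root}
\tfrac12\sigma^2m_\theta(m_\theta+1)=bm_\theta+r .
\end{equation}
It increases in $b$ and decreases in $\sigma$. Let $m_1$ be its maximum, attained at $(\overline b,\underline\sigma)$, and $m_2$ its minimum, attained at $(\underline b,\overline\sigma)$. Put
\[
m:=\alpha m_1+(1-\alpha)m_2,\qquad x^*:=\frac{mK}{1+m}.
\]
For $x\ge p>0$, the policy $(0,p]$ is worth $g(p)(p/x)^{m_\theta}$ under $\P^x_\theta$. Hence
\[
\Lambda(x,p):=J(x,(0,p])=g(p)\big(\alpha(p/x)^{m_1}+(1-\alpha)(p/x)^{m_2}\big).
\]
We use three elementary properties of this function from \citet[Section 4]{HY21}. They hold for either sign of $\underline b$.
\begin{itemize}
\item[(a)] If $p<x^*$, then $\Lambda(x,p)<g(x)$ for all $x>p$ close to $p$.
\item[(b)] $\Lambda(\cdot,x^*)>g$ on $(x^*,\infty)$, and its right derivative at $x^*$ is $-1$. Thus $(0,x^*]$ is an equilibrium.
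\item[(c)] $\Lambda(x,p)\le\Lambda(x,x^*)$ for $x^*\le p\le x$.
\end{itemize}
As noted there, $\rho_R=\rho_{\overline R}$ a.s., so it suffices to consider closed policies. \cite{HY21} prove that $(0,x^*]$ is optimal if $\underline b\ge0$, and ask whether this remains true for $\underline b<0$.

\begin{theorem}\label{thm:put}
Let $0<\alpha<1$ and $\underline b<0$, and put $\bar x:=rK/(r-\underline b)$.
\begin{itemize}
\item[(i)] If $r+\big(\alpha\overline b+(1-\alpha)\underline b\big)m<0$, the put has no optimal equilibrium.
\item[(ii)] If $\bar x>x^*$ and $g(\bar x)\bar x^{m_1}\le g(x^*)(x^*)^{m_1}$, then $(0,x^*]$ is an optimal equilibrium.
\end{itemize}
With the other parameters fixed, the condition in (i) holds for all sufficiently negative $\underline b$. If $\overline b\ge0$, the condition in (ii) holds for all $\underline b<0$ close to $0$.
\end{theorem}

\begin{proof}
Write $J^{p,q}$ for the value \eqref{J} of the policy $(0,\infty)\setminus(p,q)$, and $J^{p,q}_\theta$ for its expected discounted payoff under the parameter $\theta$.

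(i) Since $x^*=m(K-x^*)$,
\[
c_\theta:=\frac{L_\theta g(x^*)}{(\sigma x^*)^2}=-\frac{K-x^*}{(x^*)^2}\cdot\frac{bm+r}{\sigma^2}.
\]
By \eqref{root} and $0<m\le m_1$, we have $\overline bm+r>0$. The hypothesis then gives $\underline bm+r<0$. So both extreme values of $c_\theta$ are attained at $\sigma=\underline\sigma$, and
\[
\bar c:=\alpha\min_\theta c_\theta+(1-\alpha)\max_\theta c_\theta=-\frac{K-x^*}{(\underline\sigma x^*)^2}\Big(r+\big(\alpha\overline b+(1-\alpha)\underline b\big)m\Big)>0 .
\]
Let $I:=(x^*-\eps,x^*+\eps)$ and $\phi:=\eps^2-(x-x^*)^2$. For small $\eps$, on $I$ and for all $\theta$,
\[
L_\theta\big(g+(c_\theta-\bar c/2)\phi\big)=\tfrac12\bar c\,(\sigma x^*)^2+O(\eps)\ge0 .
\]
By \eqref{ito}, $J_\theta^{x^*-\eps,x^*+\eps}\ge g+(c_\theta-\bar c/2)\phi$ on $I$. Therefore $J(\cdot,I^c)\ge g+\bar c\phi/2>g$ on $I$, and $I^c$ is an equilibrium.

Suppose that $\hat R$ is optimal. By (b) and \eqref{avoid}, $\hat R\subseteq(0,x^*-\eps]$. The empty set is not an equilibrium, so $p:=\sup\hat R$ lies in $(0,x^*)$. Then $J(\cdot,\hat R)=\Lambda(\cdot,p)$ on $(p,\infty)$. By (a), $\hat R$ is not an equilibrium, a contradiction.

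(ii) We first claim that
\begin{equation}\label{dominated}
J^{p,q}\le\Lambda(\cdot,x^*)\ \hbox{on}\ (p,q),\qquad\hbox{whenever}\ x^*\le p<q\le\infty\ \hbox{and}\ q>\bar x .
\end{equation}
For $q=\infty$ this is (c), so let $q<\infty$. The function $f(y):=g(y)y^{m_1}$ is strictly increasing up to its maximum and nonincreasing afterwards. The hypothesis places $\bar x$ beyond the maximum, so $f(q)\le f(\bar x)\le f(x^*)$. It follows that $f(p)\ge\min\{f(x^*),f(q)\}=f(q)$. Hence $g(q)\le g(p)(p/q)^{m_\theta}$ for all $\theta$, and \eqref{ito} gives $J^{p,q}_\theta(x)\le g(p)(p/x)^{m_\theta}$. Thus $J^{p,q}\le\Lambda(\cdot,p)$, and (c) yields \eqref{dominated}.

Now let $(p,q)$ be a component of the complement of a closed equilibrium, so that $J^{p,q}\ge g$ on it. In view of \eqref{dominated}, it suffices to show that $q>\bar x$ and $p\ge x^*$. We have $p>0$, since otherwise $J^{p,q}\le g(q)<g$ near $0$, where $g(\infty):=0$. On $(0,\bar x)$ we have $L_\theta g(x)\le(r-\underline b)x-rK<0$ for all $\theta$. So $q\le\bar x$ would give $J^{p,q}<g$, and thus $q>\bar x$.

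Suppose that $p<x^*$. If $q\ge K$, then $J^{p,q}\le\Lambda(\cdot,p)$, which contradicts (a). If $q<K$, let $\lambda:=x^*/p>1$ and $\tau:=\tau_{(p,q)}$. For $y\le K$ we have $\lambda g(y)\le(\lambda-1)K+g(\lambda y)$. By the scaling property of $X$,
\[
\lambda J^{p,q}_\theta(x)\le(\lambda-1)K\,\E^{\P^x_\theta}[e^{-r\tau}]+J_\theta^{x^*,\lambda q}(\lambda x).
\]
Applying \eqref{ito} to $(x-p)(q-x)$ gives $\E^{\P^x_\theta}[e^{-r\tau}]\le1-c(x-p)(q-x)$, with $c>0$ independent of $\theta$. Since $\lambda q>\bar x$, \eqref{dominated} and (b) give $J^{x^*,\lambda q}(\lambda x)\le K-\lambda x+o(x-p)$ as $x\downarrow p$. Altogether,
\[
\lambda J^{p,q}(x)\le\lambda g(x)-c(\lambda-1)K(x-p)(q-x)+o(x-p).
\]
So $J^{p,q}<g$ near $p$, a contradiction. This proves (ii).

Finally, $m\ge\alpha m_1>0$, and $m_1$ does not depend on $\underline b$. Hence the condition in (i) holds as $\underline b\to-\infty$. As $\underline b\uparrow0$, we have $\bar x\uparrow K$ while $x^*$ stays in a compact subset of $(0,K)$. Hence the condition in (ii) holds for $\underline b$ close to $0$.
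\end{proof}

\begin{remark}
The first numerical example of \cite{HY21} with negative drift has $r=0.2$, $[\underline b,\overline b]=[-8,-2]$, $[\underline\sigma,\overline\sigma]=[0.2,0.8]$, and $\alpha=0.9$. There $m\approx0.0914$, and the quantity in (i) is $0.2-2.6m\approx-0.038$. That example therefore has no optimal equilibrium. The conditions in (i) and (ii) are sufficient ones, and we do not determine the exact boundary between the two regimes.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix
\section{Proof of Lemma~\ref{lem:slopes}}\label{sec:app}
If $d=1$, take $F(x):=(1+\eta)(1+p\sin(x-x_0))$. Then $L_\theta F\le(1+\eta)(C|p|-r)$, with $C$ independent of $x_0$ and $\theta$. So $F\in\cS$ for all $p$ in an open interval $P\ni0$ that does not depend on $x_0$.

Let $d\ge2$, and fix $x_0\in U$. The set
\[
Z:=\{\nabla F(x_0):F\in\cS,\ F(x_0)=1+\eta\}
\]
is convex. To prove $Z=\R^d$, it suffices to show that $\sup_{y\in Z}y\cdot e=\infty$ for every unit vector $e$.

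For $z$ near $x_0$, let $n(x):=|a(z)^{-1/2}(x-z)|$ and $f:=-\log n-\sqrt n$. Away from $z$,
\[
a(z):D^2f=-(d-2)n^{-2}-\frac{2d-3}{4}\,n^{-3/2}\le-\frac14n^{-3/2}.
\]
Near $z$, the terms $(a(x)-a(z)):D^2f$ and $\beta_\theta\cdot\nabla f$ are bounded by $C/n$. So there is $\varrho>0$, independent of $\theta$ and of $z$ near $x_0$, such that $B(z,2\varrho)\subseteq U$, and $f\ge0$ and $L_\theta f\le0$ on $B(z,2\varrho)\setminus\{z\}$. Take $\chi\in C_c^\infty(B(0,2\varrho))$ with values in $[0,1]$ and equal to $1$ on $B(0,\varrho)$. Put
\[
G(x):=C_0+\chi(x-z)f(x).
\]
Since $r>0$, for a large constant $C_0$ independent of $z$ we have $L_\theta G\le0$ on $\R^d\setminus\{z\}$ for all $\theta$.

Now take $z=x_0+t\,a(x_0)e$ with small $t>0$. Let $\Psi:[0,\infty)\to[0,\infty)$ be smooth, concave, and eventually constant, with $\Psi(y)=y$ for $y\le2G(x_0)$. Then $\Psi(G)$ extends to a bounded smooth function that is constant near $z$. By concavity,
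\[
L_\theta\Psi(G)\le\Psi'(G)L_\theta G+r\big(G\Psi'(G)-\Psi(G)\big)\le0 .
\]
So $F:=1+\eta\Psi(G)/G(x_0)$ belongs to $\cS$, and $\eta\nabla G(x_0)/G(x_0)\in Z$. As $t\downarrow0$, $n(x_0)$ is of order $t$. Hence $G(x_0)=O(\log(1/t))$, while
\[
\nabla G(x_0)\cdot e=\Big(\frac1{n(x_0)}+\frac1{2\sqrt{n(x_0)}}\Big)\frac{t\;e\cdot a(z)^{-1}a(x_0)e}{n(x_0)}\ge\frac ct
\]
for some $c>0$. Thus $\nabla G(x_0)\cdot e/G(x_0)\to\infty$, as required. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
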